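# Deeper Levels Are Cheaper: Optimal Communication and Query Complexity of Distributed Trilevel and Multilevel Zeroth Order Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed trilevel methods transmit the variables of every level in every iteration, although the top levels usually hold a few hyperparameters and a lower level holds a large model. We determine how much of this traffic is necessary. Consider a smooth problem with any fixed number of levels and strongly convex reduced lower-level objectives. Let levels $1,\dots,k-1$ have dimension $m$, and let the others have dimension $d\ge m$. For a fixed number $N\ge3$ of workers and $m$ at least polylogarithmic, finding an $\epsilon$-stationary point of the true hyper-objective takes
$$\tilde\Theta\Big(m\,\epsilon^{-2}+d\min_{1\le q\le k}m^{(q-1)/2}\epsilon^{-1-1/q}\Big)$$
bits. With few hyperparameters, a large model therefore costs $d\epsilon^{-3/2}$ at the second level and $d\epsilon^{-4/3}$ at the third, instead of $d\epsilon^{-2}$. A deterministic zeroth order method attains the bound. The lower bound holds for all randomized protocols, even when workers know their functions completely and have unlimited computation. The same formula gives the optimal number of finite-precision function evaluations.

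## 1 Introduction

Trilevel learning models tasks such as robust hyperparameter optimization [1–3]. Its general form is
$$\min_{x_1}f_1(x_1,x_2,x_3)\quad\text{s.t.}\quad x_2=\arg\min_{x_2'}f_2\big(x_1,x_2',x_3^*(x_1,x_2')\big),\quad x_3=x_3^*(x_1,x_2),$$
where $x_3^*(x_1,x_2)$ minimizes $f_3(x_1,x_2,\cdot)$.

Jiao, Yang and Jian [1] introduced the setting in which every $f_i$ is split among $N$ workers that see only function values. Their method, DTZO, sends $\Theta(N(d_1+d_2+d_3))$ numbers per iteration, where $d_i$ is the dimension of $x_i$. It reduces the gradient norm of a penalized relaxation to $\epsilon$ in $O(\epsilon^{-4})$ iterations. Their analysis leaves open the cost of solving the original problem, lower bounds, and problems with more levels.

**Complexity of Communicating the Lower Levels.** Gradient methods need order $\epsilon^{-2}$ iterations even with one level [10], and every hypergradient depends on the lower-level solution. This suggests that a lower level of dimension $d$ must cost $d\epsilon^{-2}$. In fact, if the first large level is level $k$, the number of large vectors that must be exchanged is
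$$S_k=\Delta\min_{1\le q\le k}m^{(q-1)/2}\,\epsilon^{-1-1/q},\tag{1}$$
up to logarithms. Here $m$ is the dimension of the levels above it and $\Delta$ is the initial gap. The contributions are as follows.

**1.** A deterministic zeroth order algorithm finds an $\epsilon$-stationary point of the original problem with $\tilde O(m\Delta\epsilon^{-2}+dS_k)$ bits and function values per worker. To our knowledge, the improvement over $d\epsilon^{-2}$ is new even for bilevel problems under the standard assumptions.

**2.** Every randomized protocol needs $\Omega(m\Delta\epsilon^{-2}+dS_k)$ bits. No restriction is placed on messages or local computation.

**3.** The same bounds determine the zeroth order query complexity on one machine. All results hold for any fixed number of levels.

## 2 Related Work

### 2.1 Nested and Zeroth Order Learning

Trilevel methods that use gradients appear in [2, 3]. For the bilevel class of [4], $\tilde O(\epsilon^{-2})$ gradient calls suffice [5], and the optimal stochastic exponent was recently established [9]. Zeroth order bilevel methods are studied in [6–8]. These methods update lower-level vectors in every iteration. The $\epsilon^{-2}$ oracle lower bound is proved in high dimension in [10]; see [11] for fixed dimension. It does not say how often the lower levels must be updated.

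### 2.2 Communication Lower Bounds

Unconditional bit lower bounds are known for quadratic minimization, regression and linear programming [12–14]. They do not address stationarity in nested problems. The round and compression lower bounds of [15–17] restrict the algorithm through span or zero-respecting conditions. Arjevani and Shamir [15] asked for multi-round bounds without such conditions.

### 2.3 Response Models and Hard Instances

Our algorithm combines three existing ideas:

- local models of the best response [18];
- lazy refreshing of expensive derivatives [19];
- adjoint corrections that turn an error into a product of two errors [20], known in statistics as Neyman orthogonality [21].

The lower bound draws on chain functions [10], pointer chasing [22], lookup problems with hidden certificates [23], and auxiliary variables that report private inputs inside a continuous potential [24]. All statements needed from these lines of work are proved below.

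## 3 Distributed Multilevel Zeroth Order Learning

There are $K$ levels, with variables $x_i\in\mathbb R^{d_i}$ and objectives $f_i=\sum_{j=1}^Nf_{i,j}$. Worker $j$ holds $f_{1,j},\dots,f_{K,j}$. Let $F_l(x_1,\dots,x_l)$ be $f_l$ after substituting the responses of levels $l+1,\dots,K$. The response of level $l$ is $\arg\min_{x_l}F_l$, and the hyper-objective is $\Phi=F_1$.

Fix $2\le k\le K$ and $m\le d$ such that
$$d_1,\dots,d_{k-1}\le m,\qquad d_k,\dots,d_K\le d.$$
Assumptions 1 and 2 of Section 4 hold throughout. Constants depend only on $K$ and on the parameters $L,\mu$ of those assumptions. We take $\Delta\ge1$ and $\epsilon$ below a constant. "Polynomial" refers to $Nd\Delta/\epsilon$, and $\tilde O$ hides powers of its logarithm. A map **has order $\alpha$** if it is $C^\alpha$ and its derivatives of orders $1,\dots,\alpha$ are $O(1)$ in operator norm.

**Overview.** Section 3.1 expresses the hierarchy through equations that are sums over workers. Section 3.2 builds cheap, inaccurate models of the large variables. Section 3.3 cancels their errors, and Section 3.4 gives the algorithm. The propositions are proved in Appendix A.

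### 3.1 Cascaded Lagrangians

Set $\mathcal L_K=f_K$ and $\zeta_K=x_K$. For $l<K$, introduce a multiplier $\lambda_l$ and set
$$\mathcal L_l=f_l+\langle\lambda_l,\nabla_{\zeta_{l+1}}\mathcal L_{l+1}\rangle,\qquad \zeta_l=(x_l,\zeta_{l+1},\lambda_l).$$
By induction, $\mathcal L_l$ is a sum of $O(1)$ terms
$$\nabla^nf_i[v_1,\dots,v_n],\qquad 0\le n\le i-l,\tag{2}$$
where each $v_b$ is a block of a multiplier, padded with zeros.

**Proposition 1.** *Let $2\le l\le K$.*

1. *There is a map $\zeta_l^*(x_{<l})$ of order $l$ at which $\nabla_{\zeta_l}\mathcal L_l=0$. Its $x$-components are the responses, and its multipliers are bounded. At this point $A_l=\nabla^2_{\zeta_l}\mathcal L_l$ has bounded inverse.*
2. *For $i<l$, the adjoint $a_{i,l}^*=-A_l^{-1}\nabla_{\zeta_l}f_i$ is bounded and has order $i$. Moreover, $\nabla F_{l-1}=\nabla_{x_{<l}}\mathcal L_{l-1}$ at $(\zeta_l,\lambda_{l-1})=(\zeta_l^*,a^*_{l-1,l})$.*
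3. *At a polynomially bounded point, these maps can be computed to inverse-polynomial accuracy with $\tilde O(d)$ bits and function values per worker.*

Write $x=(x_1,\dots,x_{k-1})$ and $z=\zeta_k$. The objectives $\varphi_i(x)=f_i(x,z^*(x))$, $i<k$, define a **small problem** with $k-1$ levels and the same $\Phi$. By the chain rule, they satisfy the assumptions with $L$ replaced by a constant.

Let $\mathcal M(\xi)$ be the top Lagrangian of the small problem. Its argument $\xi$ has dimension $O(m)$, and we restrict the multipliers in $\xi$ to a ball of large constant radius. By (2), $\mathcal M$ is a sum of $O(1)$ terms
$$\psi(\xi)=\nabla^n\varphi_i(x)[v_1,\dots,v_n],\qquad 0\le n<i<k.\tag{3}$$
For $k=2$, simply $\xi=x_1$ and $\mathcal M=\Phi$.

### 3.2 Lazy Polynomial Models

Given $\delta\in(0,1)$, define radii by
$$r_j=\min\{1,m^jr_0\},\qquad r_0r_1\cdots r_{k-1}=\delta.\tag{4}$$
The product equals $\min_{1\le q\le k}m^{q(q-1)/2}r_0^q$. Hence
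$$1/r_0=\min_{1\le q\le k}m^{(q-1)/2}\delta^{-1/q}.\tag{5}$$

Let $h(\xi)$ have order $\alpha\le k$, and let $\beta$ be the number of indices $0\le j<\alpha$ with $m^jr_0\le1$. While $\xi$ follows a polygonal path, maintain a polynomial $P$ of degree less than $\beta$ as follows.

For each $j<\beta$, perform a **$j$-refresh** whenever the arc length reaches a multiple of $r_j$, including zero. A $j$-refresh adds to $P$ a polynomial of degree at most $j$, chosen so that the derivatives of orders $0,\dots,j$ of $P$ and $h$ agree within $\delta$ at the current point.

**Proposition 2.** *At the current point,*
$$\|P-h\|=O(r_0\cdots r_{\alpha-1}),\qquad \|\nabla P-\nabla h\|=O(r_1\cdots r_{\alpha-1}),$$
*where an empty product is $1$. A path of length $D$ requires $O((1+D)/r_0)$ evaluations of $h$, each to inverse-polynomial accuracy.*

### 3.3 Cancelling the Model Errors

Only $z^*$ is smooth enough for its model to be guaranteed accuracy $O(\delta)$. The errors in the adjoints must therefore cancel.

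Fix a term (3). Put $y=(z,a)$, $y^*=(z^*,a^*_{i,k})$, and
$$\Lambda(x,y)=f_i(x,z)+\langle a,\nabla_z\mathcal L_k(x,z)\rangle.$$
Introduce variables $Y=(y_A)_{A\subseteq[n]}$, with $y_A=(z_A,a_A)$, and define
$$\mathcal J(\xi,Y)=\partial_{t_1}\cdots\partial_{t_n}\,\Lambda\Big(x+\sum_bt_bv_b,\ \sum_Ay_A\prod_{b\in A}t_b\Big)\Big|_{t=0}.$$
Their intended values are $y_A^*(\xi)=\nabla^{|A|}y^*(x)[v_b:b\in A]$. By Proposition 1, $z_A^*$ has order $k-|A|$ and $a_A^*$ has order $i-|A|\ge1$.

Maintain a lazy model of each of these maps. Let $\hat Y$ and $\hat J$ collect the values and Jacobians of the models. The estimator is $g(\hat Y,\hat J)$, where
$$g(Y,J)=\nabla_\xi\mathcal J(\xi,Y)+J^\top\nabla_Y\mathcal J(\xi,Y).\tag{6}$$
It has $O(m)$ coordinates and is a sum over workers.

**Proposition 3.** $\|g(\hat Y,\hat J)-\nabla\psi(\xi)\|=O(\delta)$.

For example, in a bilevel problem the error is
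$$O\big(\|\hat z-z^*\|+\|\hat J_z-\nabla z^*\|\,\|\hat a-a^*\|\big)=O(r_0r_1).$$

### 3.4 Zeroth Order Distributed Algorithm

A *query at $\xi$* begins by broadcasting $\xi$. All parties then perform the refreshes due on the segment from the previous query, using Proposition 1(3). Everyone stores the same models.

**In Worker $j$.** Compute the local share of (6) by finite differences, sum over the terms of $\mathcal M$, and send the resulting $O(m)$ numbers.

**In Master.** Add the shares. The result is $\nabla\mathcal M(\xi)+O(\delta)$.

For $k\ge3$, write $\xi=(x_1,\zeta,\lambda)$, where $\zeta,\lambda$ are the variables $\zeta_2,\lambda_1$ of the small problem. To *correct* a block $\upsilon$ against an estimated residual $Q$, repeat
$$\upsilon\leftarrow\upsilon-c'\big[Q(\upsilon+Q(\upsilon))-Q(\upsilon)\big]\tag{7}$$
a constant number of times. Here $c'$ is a small constant. Let $L_\Phi=O(1)$, $L_\Phi\ge1$, be a Lipschitz constant of $\nabla\Phi$, which exists by Proposition 1.

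> **Algorithm 1**
>
> **Initialization.** Set $\delta=c\epsilon$ for a small constant $c$. Set $x_1=0$, compute the corresponding $(\zeta,\lambda)$, and initialize the models.
>
> **Repeat:**
> 1. If $k\ge3$, correct $\zeta$ against $\nabla_\lambda\mathcal M$, and then $\lambda$ against $\nabla_\zeta\mathcal M$.
> 2. Query $\xi$ to obtain an estimate $\hat g$ of $\nabla_{x_1}\mathcal M$.
> 3. If $\|\hat g\|\le3\epsilon/4$, return $x_1$.
> 4. Set $x_1\leftarrow x_1-\frac{\epsilon}{2L_\Phi}\hat g/\|\hat g\|$.

## 4 Theoretical Analysis

**Definition 1 ($\epsilon$-Stationary Point).** A point $x_1$ is $\epsilon$-stationary if $\|\nabla\Phi(x_1)\|\le\epsilon$. The convention in [1] uses the squared norm.

**Definition 2 (Protocol).** The master has no input. In each step it chooses a worker and either sends or requests one bit on that worker's private channel. Its actions depend on the transcript and on shared randomness. A worker's reply may depend arbitrarily on its own functions, the shared randomness, and the history of its channel. The master must output an $\epsilon$-stationary point with probability at least $2/3$. The cost is the worst-case total number of bits.

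**Assumption 1 (Smoothness).** Each $f_{i,j}$ is $C^{i+1}$. For both $f_{i,j}$ and $f_i$, the derivatives of orders $2,\dots,i+1$ and the gradient at the origin have norm at most $L$. In addition, $\|\nabla_{x_l}f_i\|\le L$ for $l>i$.

**Assumption 2 (Strong Convexity and Bounded Gap).** For $l\ge2$, $F_l$ is $\mu$-strongly convex in $x_l$. Also, $\Phi(0)-\inf\Phi\le\Delta$.

Eliminating a level uses one derivative, so these are the usual orders that make $\nabla\Phi$ Lipschitz. For $K=2$ they describe the standard class of [4, 5].

**Theorem 1 (Communication Complexity: Upper Bound).** *Under Assumptions 1 and 2, Algorithm 1 returns an $\epsilon$-stationary point in $O(\Delta\epsilon^{-2})$ iterations. The total numbers of bits and of local function evaluations are both*
$$\tilde O\big(N(m\Delta\epsilon^{-2}+dS_k)\big).$$

**Theorem 2 (Communication Complexity: Lower Bound).** *Let $N\ge3$, $L\ge3\mu$, $d_1=m$, $d_k=d$, and $C\log^2(d\Delta/\epsilon)\le m\le d$ for a sufficiently large constant $C$. Every protocol for the class defined by Assumptions 1 and 2 costs*
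$$\Omega\big(m\Delta\epsilon^{-2}+dS_k\big)$$
*bits. If $dS_k\ge m\Delta\epsilon^{-2}$, it costs $\Omega(d\min\{NS_k,\Delta\epsilon^{-2}\})$ bits.*

**Theorem 3 (Query Complexity).** *Suppose one machine can evaluate $f_1,\dots,f_K$ up to an arbitrary additive error of size at most $(\epsilon/(d\Delta))^{C_0}$, where $C_0$ is a sufficiently large constant. Under the conditions of Theorem 2 on $L,\mu$ and the dimensions, the optimal number of evaluations is $\tilde\Theta(m\Delta\epsilon^{-2}+dS_k)$, for deterministic and randomized algorithms alike.*

Theorem 1 is proved in Appendix B. Theorems 2 and 3 are proved in Appendices C–E.

**Discussion.** For trilevel learning with fixed $N$ and $\Delta$, the optimal costs are as follows, up to logarithms.

| Dimensions $(d_1,d_2,d_3)$ | Bits, and function values |
|---|---|
| $(m,d,d)$ | $m\epsilon^{-2}+d\min\{\epsilon^{-2},\sqrt m\,\epsilon^{-3/2}\}$ |
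| $(m,m,d)$ | $m\epsilon^{-2}+d\min\{\epsilon^{-2},\sqrt m\,\epsilon^{-3/2},m\epsilon^{-4/3}\}$ |

When $d\gg m$, sending the model in every iteration is thus optimal only once $m$ reaches about $1/\epsilon$. The linear dependence on $N$ is also optimal when $N\le\Delta\epsilon^{-2}/S_k\le d/m$.

Unlike [1], we assume strong convexity and the higher derivatives in Assumption 1. In return, the guarantee concerns the original problem. The saving also costs local memory, since workers store derivative tensors.

## 5 Conclusion

The cost of a large lower level is governed by its depth and by the dimension above it. Formula (1) gives this cost up to logarithms, in both bits and finite-precision function values. The paper does not determine the dependence on $L/\mu$ and $K$, the dependence on $N$ outside the range above, or the complexity with three or more different dimension scales.

## References

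[1] Y. Jiao, K. Yang, C. Jian. Unlocking trilevel learning with level-wise zeroth order constraints: distributed algorithms and provable non-asymptotic convergence. arXiv:2412.07138.

[2] R. Sato, M. Tanaka, A. Takeda. A gradient method for multilevel optimization. NeurIPS, 2021.

[3] Y. Jiao, K. Yang, T. Wu, C. Jian, J. Huang. Provably convergent federated trilevel learning. AAAI, 2024.

[4] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[5] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. JMLR, 2025.

[6] Y. Qiu, U. Shanbhag, F. Yousefian. Zeroth-order methods for nondifferentiable, nonconvex, and hierarchical federated optimization. NeurIPS, 2023.

[7] A. Aghasi, J. Kwon, S. Ghadimi. Optimal zeroth-order bilevel optimization. arXiv:2510.03646.

[8] M. Rando, S. Vaiter. ZOBA: an efficient single-loop zeroth-order bilevel optimization algorithm. arXiv:2601.21836.

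[9] Z. Gu, Q. Wu, J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905.

[10] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[11] Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[12] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.

[13] D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[14] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

[15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

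[16] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.

[17] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.

[18] M. MacKay, P. Vicol, J. Lorraine, D. Duvenaud, R. Grosse. Self-tuning networks. ICLR, 2019.

[19] N. Doikov, E. M. Chayti, M. Jaggi. Second-order optimization with lazy Hessians. ICML, 2023.

[20] N. Pierce, M. Giles. Adjoint recovery of superconvergent functionals from PDE approximations. SIAM Review, 2000.

[21] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.

[22] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[23] A. Anshu et al. Separations in communication complexity using cheat sheets and information complexity. FOCS, 2016.

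[24] Y. Babichenko, A. Rubinstein. Communication complexity of Nash equilibrium in potential games. FOCS, 2020.

[25] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

## Appendix A. Proofs of Propositions 1–3

### A.1 Proof of Proposition 1

By (2) and Assumption 1, the derivatives of $\mathcal L_l$ of orders $2,\dots,l+1$ are bounded whenever the multipliers are bounded. We use downward induction on $l$.

For $l=K$, part 1 follows from strong convexity and the implicit function theorem.

Suppose part 1 holds for $l$. Along $\zeta_l^*$, the matrix $A_l^{-1}$ is bounded and has order $l-1$. The vector $\nabla_{\zeta_l}f_i$ is bounded and has order $i$. This proves the claim about $a^*_{i,l}$.

The pair $(\zeta_l^*,a^*_{l-1,l})$ is a critical point of $\mathcal L_{l-1}$ in $(\zeta_l,\lambda_{l-1})$, with critical value $F_{l-1}$. This gives the gradient formula. The Hessian in this pair of variables is
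$$\begin{pmatrix}B&A_l\\A_l&0\end{pmatrix},\qquad\|B\|=O(1),$$
so it has bounded inverse.

If $l-1\ge2$, its Schur complement in $\nabla^2_{\zeta_{l-1}}\mathcal L_{l-1}$ is $\nabla^2_{x_{l-1}}F_{l-1}\succeq\mu I$. Substituting the minimizer over $x_{l-1}$ therefore gives a critical point $\zeta_{l-1}^*$ with bounded multipliers and bounded $A_{l-1}^{-1}$. Repeated implicit differentiation shows that it has order $l-1$. The same induction gives $\|\zeta_l^*(0)\|=O(1)$.

For part 3, compute the response of level $l$ by gradient descent on $F_l$. Its gradients come from part 2 and a recursive call at level $l+1$. Compute each adjoint by gradient descent on $\|A_la+\nabla_{\zeta_l}f_i\|^2$. Both iterations contract by a constant factor and are stable under additive errors. They therefore need polylogarithmically many gradients of terms (2) and products with the matrices $A_l$.

Each such vector has $O(d)$ coordinates and is a sum over workers. A coordinate of worker $j$'s share consists of $O(1)$ mixed directional derivatives of functions $f_{i,j}$, each of order at most $i$. The next derivative is bounded, so a finite difference with $O(1)$ values gives any inverse-polynomial accuracy. All transmitted numbers are polynomially bounded and need logarithmically many bits. ∎

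### A.2 Proof of Proposition 2

Let $E_j$ be the largest value of $\|\nabla^j(h-P)\|$ at the moving point. Since $\nabla^\beta P=0$, we have $E_\beta=O(1)$.

A refresh of order less than $j$ does not change $\nabla^jP$. A refresh of order at least $j$ resets its error to at most $\delta$. Integrating along the path between such refreshes gives
$$E_j\le\delta+r_jE_{j+1}\qquad(j<\beta).$$
The error bounds follow from (4), because $r_j=1$ for $\beta\le j<\alpha$.

A $j$-refresh uses $O(m^j)$ evaluations by finite differences. There are at most $1+D/r_j$ of them. For $j<\beta$ we have $r_j=m^jr_0\le1$, so their total cost is $O((1+D)/r_0)$. ∎

### A.3 Proof of Proposition 3

We have $\Lambda(x,y^*(x))=\varphi_i(x)$ and $\nabla_y\Lambda(x,y^*(x))=0$. The maps
$$y^*\Big(x+\sum_bt_bv_b\Big)\quad\text{and}\quad\sum_Ay_A^*\prod_{b\in A}t_b$$
have the same partial derivatives at $t=0$ whenever no variable is repeated. Hence
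$$\mathcal J(\xi,Y^*)=\psi(\xi),\qquad \nabla_Y\mathcal J(\xi,Y^*)=0.\tag{8}$$
For the second identity, note that $\nabla_{y_A}\mathcal J$ is the mixed derivative of $\nabla_y\Lambda$ in the variables $t_b$, $b\notin A$.

Let $J^*=\nabla Y^*(\xi)$. Differentiating (8) gives
$$g(Y^*,J^*)=\nabla\psi,\qquad \partial_Yg(Y^*,J^*)=0.\tag{9}$$

By the chain rule, $\mathcal J$ is a sum of multilinear forms in the $v_b$, the $z_A$ with $A\ne\emptyset$, and at most one $a_B$. The index sets within a form are disjoint. The coefficients are derivatives of $f_i$ or $\nabla_z\mathcal L_k$ at $(x,z_\emptyset)$, of order at most $n\le i-1$. In particular, $\nabla^2\mathcal J$ is bounded in the region considered.

Say that two of the variables $z_A,a_B$ *interact* if they occur in a common form, counting $z_\emptyset$ as occurring in every form. The orders $\alpha,\alpha'$ of interacting variables satisfy
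$$\alpha+\alpha'\ge k+i-n\ge k+1.$$
Since the radii are nondecreasing and at most $1$,
$$(r_0\cdots r_{\alpha-1})(r_1\cdots r_{\alpha'-1})\le r_0\cdots r_{k-1}=\delta.\tag{10}$$

By Proposition 2, $\|\hat z_\emptyset-z^*\|=O(\delta)$. Replacing $\hat z_\emptyset$ by $z^*$ thus changes $g$ by $O(\delta)$. After this replacement, write
$$g(\hat Y,\hat J)-\nabla\psi=\big[g(\hat Y,J^*)-g(Y^*,J^*)\big]+(\hat J-J^*)^\top\nabla_Y\mathcal J(\xi,\hat Y).$$

The bracket is a polynomial in the remaining value errors, with bounded coefficients. Its linear part vanishes by (9). Every other monomial contains the errors of two interacting variables.

In the last term, (8) bounds each block of $\nabla_Y\mathcal J$ by a constant times the value errors of the variables that interact with that block. It is multiplied by the Jacobian error of the block itself.

Proposition 2 and (10) bound all these products by $O(\delta)$. ∎

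## Appendix B. Proof of Theorem 1

By (8), $\nabla\psi=\nabla_\xi\mathcal J(\xi,Y^*)$. The vector $Y^*$ is obtained from $O(1)$ evaluations of $y^*$ by finite differences. So a gradient of any term (3) can be computed to inverse-polynomial accuracy at cost $\tilde O(d)$ per worker. The nested descent of Appendix A.1, applied to the small problem, then performs the initialization at cost $\tilde O(d)$ per worker.

Consider step 1 for $k\ge3$. Let $(\zeta^*,\lambda^*)$ be the values from Proposition 1 for the small problem at the current $x_1$, and let $A$ be its matrix $A_2$. These values are Lipschitz in $x_1$, so inductively the step starts within $O(\epsilon)$ of them. There,
$$\nabla_\lambda\mathcal M=A(\zeta-\zeta^*)+O(\epsilon^2).$$
Once $\|\zeta-\zeta^*\|=O(\delta)$, we also have
$$\nabla_\zeta\mathcal M=A(\lambda-\lambda^*)+O(\delta).$$

By Proposition 3, both corrections thus see $Q(\upsilon)=A(\upsilon-\upsilon^*)+O(\delta)$. Iteration (7) maps the error $e$ to $(I-c'A^2)e+O(\delta)$. The matrix $A$ is symmetric, and $A$ and $A^{-1}$ are bounded. Hence $O(\log(\epsilon/\delta))=O(1)$ iterations reduce the error to $O(\delta)$, and all queried points stay within $O(\epsilon)$ of the target.

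For every $k\ge2$ it follows that $\|\hat g-\nabla\Phi(x_1)\|=O(\delta)\le\epsilon/4$, if $c$ is small. A returned point is therefore $\epsilon$-stationary. Otherwise $\langle\nabla\Phi,\hat g/\|\hat g\|\rangle\ge\epsilon/2$, and step 4 decreases $\Phi$ by at least $\epsilon^2/(8L_\Phi)$.

There are thus $O(\Delta\epsilon^{-2})$ queries, on a path of length $O(\Delta/\epsilon)$. By Proposition 2 and (5), the refreshes require $O(S_k)$ evaluations. Each costs $\tilde O(d)$ per worker, including its broadcast.

Finally, each coordinate of a worker's share of (6) is one directional derivative of its share of $\mathcal J$. It consists of $O(1)$ mixed derivatives of functions $f_{i,j}$, each of order at most $i$. A query therefore costs $\tilde O(m)$ bits and function values per worker. Inverse-polynomial rounding errors are absorbed in $O(\delta)$. ∎

## Appendix C. A Password Game

The lower bound has three parts. This appendix proves that a discrete game is expensive. Appendix D turns the game into a smooth function. Appendix E hides the game's long strings in the response of level $k$.

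Fix integers $T,\kappa$ and put $X=100\kappa T$. Let $W$ be a cyclic group of size $8X^{11}$. A nonempty set $\mathcal R\subseteq\{0,\dots,T-1\}$ of *reading steps* is public. Each $t\in\mathcal R$ has a public worker $j(t)\ge3$ and label $i(t)$, and the pairs $(j(t),i(t))$ are distinct. The inputs are as follows.

- Worker 1 holds independent uniform strings $p_i\in\{0,1\}^\kappa$, one for each label.
- Worker $j(t)$ holds an independent uniform table $b_t:\{0,1\}^\kappa\to W$.
- The *passwords* are $w_0=0$ and $w_{t+1}=w_t+b_t(p_{i(t)})$ for $t\in\mathcal R$. For other steps, $w_{t+1}=w_t$. They are not given to anyone.
- Workers 1 and 2 hold *tags* $\tau,\tau':[T]\times W\to[8X^{13}]$. All entries are independent and uniform, except that $\tau'(t,w_t)=\tau(t,w_t)$ for every $t$.

The master must output $w_T$. A *false match* is an address $(t,w)$ with $w\ne w_t$ and equal tags. One exists with probability at most $1/X$.

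**Lemma 1.** *If $\kappa\ge20\log_2X$, every protocol that wins with probability at least $1/2$ uses more than $\kappa|\mathcal R|/4$ bits.*

**Proof.** Suppose otherwise and fix the randomness. Every transcript has fewer than $X$ bits. We show that each worker $j(t)$ must be able to place $p_{i(t)}$ in a short list.

*Step 1: removing later matches.* Fix $t\in\mathcal R$, and call an address $(s,w)$ *late* if $s>t$. Let $\mathbb P$ be the input law. Let $\mathbb P_0$ be the law in which equality of tags is not imposed at late addresses.

Let $Z$ consist of all inputs except the late tags, and let $Z^-$ be $Z$ without $b_t$. The law of $Z$ is the same under both measures. Under $\mathbb P_0$, the variables $Z^-$, $b_t$, and the two arrays of late tags are independent.

Fix $Z^-$ and a transcript prefix $\pi$. Let $E_0$ be the set of tables $b_t$ consistent with the messages of worker $j(t)$. Let $E_1,E_2$ be the sets of late tag arrays consistent with the messages of workers 1 and 2. If the other workers are consistent with $\pi$, the inputs producing $\pi$ form the product $E_0\times E_1\times E_2$.

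Call $\pi$ *rare* if one of these sets has uniform measure below $2^{-2X}$. There are at most $2^X$ prefixes, so under $\mathbb P_0$ a rare prefix is reached with probability at most $2^{-X}$.

*Step 2: short lists.* If $E_c$ has measure at least $2^{-2X}$, its uniform law has relative entropy at most $2X$ with respect to the product uniform law. Such relative entropy is superadditive over disjoint sets of coordinates.

Let $\mathcal P_t(\pi)$ be the set of $p$ for which $b_t(p)$ has relative entropy greater than $X^{-6}$ under the uniform law on $E_0$. Take it to be empty if $E_0$ has measure below $2^{-2X}$. Then $|\mathcal P_t(\pi)|\le2X^7$. This list depends only on worker $j(t)$'s input and channel history.

For a non-rare $\pi$ and $c=1,2$, choose a maximal disjoint family of sets of at most $T$ late addresses, each with joint relative entropy greater than $X^{-6}$ under $E_c$. Let $\mathcal W_c(\pi)$ be its union. Then $|\mathcal W_c(\pi)|\le2X^8$.

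Call a non-rare $\pi$ *safe* if neither union contains a late path address $(s,w_s)$. For a safe prefix, let $\varrho_1,\varrho_2$ be the densities of the tags at the late path addresses under $E_1,E_2$. Maximality and Pinsker's inequality give $\mathbb E(1-\varrho_c)_+\le X^{-3}$, where the expectation is over uniform tags. Under $\mathbb P$, these tags are uniform and common to both workers. Since $ab\ge1-(1-a)_+-(1-b)_+$ for $a,b\ge0$,
$$\mathbb P(\pi\mid Z)=\mathbb P_0(\pi\mid Z)\,\mathbb E[\varrho_1\varrho_2]\ge(1-2X^{-3})\,\mathbb P_0(\pi\mid Z).\tag{11}$$

*Step 3: stopping.* The *alarm list* of a non-terminal prefix is the union of $\mathcal W_1,\mathcal W_2$ over its non-rare one-bit extensions. The alarm list of a terminal prefix is $\{(T,\text{output})\}$. Each list is determined by $(Z^-,\pi)$ and has at most $8X^8$ elements. An *alarm* occurs if it contains a late path address.

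Let $\Pi$ be the first prefix that is rare, raises an alarm, or is terminal. It is either rare or safe. By (11), the laws of $(Z,\Pi)$ under $\mathbb P$ and $\mathbb P_0$ have total variation distance at most $2X^{-3}+2^{-X}$.

Under $\mathbb P_0$, condition on $Z^-$ and on reaching a non-rare prefix $\pi$ with $p_{i(t)}\notin\mathcal P_t(\pi)$. Then $b_t(p_{i(t)})$ is $X^{-3}$-close to uniform. Every late password equals this value plus a quantity determined by $Z^-$. An alarm at $\pi$ thus has probability at most
$$X^{-3}+8X^8/|W|=2X^{-3}.$$

Sum over the at most $X$ prefix lengths and transfer to $\mathbb P$. Except with probability $5X^{-2}$, the prefix $\Pi$ is non-rare, and an alarm there implies $p_{i(t)}\in\mathcal P_t(\Pi)$. If the output is correct and $\Pi$ is non-rare, an alarm does occur at $\Pi$.

*Step 4: counting.* Take a union bound over $t$. With probability at least $1/2-5/X$, every $p_{i(t)}$ lies in the union of the lists $\mathcal P_t$ along the transcript. This union has at most $2X^8$ elements and is determined by worker $j(t)$'s input and final channel history.

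Let worker $j$ have $n_j$ reading steps. In every execution, some worker with $n_j\ge1$ has at most $\kappa n_j/4$ bits on its channel. Counting directions as well as bits, there are at most $2\cdot2^{\kappa n_j/2}$ such histories. Its input is independent of the strings $p_i$, and its $n_j$ labels are distinct. The event above therefore has probability at most
$$\sum_{j:\,n_j\ge1}2\big(2X^82^{-\kappa/2}\big)^{n_j}\le4/X.$$
This contradicts $X\ge100$. ∎

## Appendix D. From the Game to a Smooth Function

**Lemma 2.** *Let $T=2^{\ell_0/2+1}-2$ with $\ell_0\ge2$ even. There is a set of at least $T/4$ "short" steps with the following property.*

*Take a game whose reading steps are short. For each label $i$, take public points $\{c_p^i\}_p$ at mutual distance at least $1$. Take vectors $\gamma_0,\dots,\gamma_T$ known to worker 1, with $\|\gamma_0\|\le1$ and $\|\gamma_{t+1}-\gamma_t\|\le2$. Then each worker can construct from its own input a smooth function $\Psi_j(\omega,\mathbf v,u)$, with $\dim\mathbf v=O(\log T\log X)$, such that the following hold for $\Psi=\sum_j\Psi_j$.*

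*(a) The Hessians, the $u$-gradients, and the gradients at the origin of $\Psi_j$ and $\Psi$ are $O(1)$. Also $\Psi\ge-O(T)$ and $\Psi(0,0,u)\le O(1)$. Each $\Psi_j$ is uniformly within $O(T)$ of a function independent of the inputs.*

*(b) Suppose there is no false match. Let $u^*$ be smooth and $1$-Lipschitz, with $u^*(\gamma_t)=c^{i(t)}_{p_{i(t)}}$ for $t\in\mathcal R$. Then a public rule recovers $w_T$ from any point where the gradient of $\Psi(\omega,\mathbf v,u^*(\omega))$ has norm at most a universal constant $c_0>0$.*

### D.1 Construction

Fix three smooth functions.

- A radial bump $\phi$ equals $1$ up to radius $1/8$ and $0$ from radius $1/4$ on. Its radial derivative is negative in between.
- A nondecreasing $\theta$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.
- $H(y)=\int_0^{\|y\|}\chi$, where $\chi$ is concave and nondecreasing, $\chi(s)=s$ on $[0,3]$, and $\chi$ is constant on $[4,\infty)$.

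Thus $\min\{\|y\|,3\}\le\|\nabla H(y)\|\le4$ and $0\preceq\nabla^2H\preceq I$. By radial symmetry, the derivatives of $\phi$ and $H$ of each fixed positive order are bounded independently of dimension.

By the Gilbert–Varshamov bound, $\{\pm n^{-1/2}\}^n$ contains $2^{\Omega(n)}$ points at mutual distance at least $1$. Choose such unit codewords $e_{t,w}$ for addresses and $e'_\sigma$ for tags, in dimension $O(\log X)$.

**The tree.** Let $\mathcal T_0$ be a leaf. The tree $\mathcal T_\ell$ has a root of height $\ell$ and left subtree $\mathcal T_{\ell-1}$. Its right subtree is $\mathcal T_{\ell-1}$ if $\ell$ is odd, and a leaf if $\ell$ is even. Internal nodes are called *gates*. From left to right, $\mathcal T_{\ell_0}$ reads
$$\text{leaf }0,\ \text{gate }1,\ \text{leaf }1,\ \dots,\ \text{gate }T,\ \text{leaf }T,$$
and gate $T$ is the root.

Let $\ell(t)$ be the height of gate $t$. Put $R_\ell=(5/4)^\ell$, $\rho_t=R_{\ell(t+1)}$ for $t<T$, and $\rho_T=0$. Step $t$ is *short* if $\ell(t+1)=1$. There are $2^{\ell_0/2-1}\ge T/4$ short steps.

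A subtree $I$ of height $\ell\ge1$ has $O(2^{(\ell-\ell')/2})$ gates of height $\ell'$. The gate after its last leaf, if there is one, has height at most $\ell+2$. Since $5/4<\sqrt2$,
$$\sum_{\text{leaves }t\in I}\rho_t=O(2^{\ell/2}).\tag{12}$$

The vector $\mathbf v$ contains three registers $v_\ell,y_\ell,y'_\ell$ for each height. The first holds a password, and the other two report its tags. Bars denote division by $R_\ell$.

**Leaves.** For a non-reading step $t<T$, let $g_{t,w}(u)=e_{t+1,w}$. For a reading step, let
$$g_{t,w}(u)=\sum_p\phi\big((u-c_p^{i(t)})/2\big)\,e_{t+1,\,w+b_t(p)}.$$
The bumps do not overlap. So $\|g_{t,w}\|\le1$, and its first two derivatives are bounded. With constants $C_1,C_2$ chosen below and $C_3=8C_1+8+4C_2$, define
$$B_t=C_1H(\omega-\gamma_t)-C_3\sum_{s<t}\rho_s,$$
$$G_t^w=B_t-\rho_t\big[4+\langle g_{t,w}(u),\nabla H(\bar v_{\ell(t+1)})\rangle\big]\quad(t<T),\qquad G_T^w=B_T.$$

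**Gates.** Let $I$ have root gate $t$ of height $\ell$, left subtree $I'$, and right subtree $I''$. Put $\pi_{t,w}=\phi(\bar v_\ell-e_{t,w})\,\phi(\bar y_\ell-\bar y'_\ell)$ and
$$G_I^w=G_{I'}^w+\sum_{w'\in W}\Big[\theta(\pi_{t,w'})\big(G_{I''}^{w'}-G_{I'}^w\big)-C_2R_\ell\,\pi_{t,w'}\Big].\tag{13}$$
Near any point, at most one summand is nonzero. So (13) is a convex combination of two subtree functions, minus a *well* of depth at most $C_2R_\ell$. Let $G$ be the function of the whole tree with $w=0$.

**Reports.** Let $\hat\tau(v)=\sum_{t,w}\phi((v-e_{t,w})/2)\,e'_{\tau(t,w)}$, and define $\hat\tau'$ likewise. Finally, set
$$\Psi=G+\sum_\ell\frac{\|v_\ell\|^2}{2R_\ell}+C_4\sum_\ell2^{\ell/2}\Big[H\big(\bar y_\ell-\hat\tau(\bar v_\ell)\big)+H\big(\bar y'_\ell-\hat\tau'(\bar v_\ell)\big)\Big].\tag{14}$$

The recursion (13) is affine in the leaf functions, with public weights. Give worker $j\ge3$ the weighted terms containing $g_{t,w}$ for its reading steps. Give worker 2 the terms containing $\hat\tau'$, and give worker 1 everything else.

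### D.2 Proof of (a)

We have
$$B_t-8\rho_t\le G_t^w\le B_t,\qquad (8+4C_2)\rho_t\le B_t-B_{t+1}\le O(\rho_t).$$
Consider gate $t$ of height $\ell$. The wells below it contribute at most $C_2\sum_{\ell'<\ell}R_{\ell'}\le4C_2R_\ell$, and $R_\ell=\rho_{t-1}$. Therefore
$$G_{I'}^w\ge B_{t-1}-(8+4C_2)\rho_{t-1}\ge B_t\ge G_{I''}^{w'}.\tag{15}$$
By (12), the difference between the two ends is $O(2^{\ell/2})$.

Leaves have bounded gradients and Hessians, because only short leaves depend on $u$. The first two derivatives of $\pi_{t,w}$ are $O(R_\ell^{-1})$ and $O(R_\ell^{-2})$. Let $D_\ell$ and $M_\ell$ bound the gradients and Hessians of all subtree functions of height at most $\ell$. From (13),
$$D_\ell\le D_{\ell-1}+O(2^{\ell/2}/R_\ell),\qquad M_\ell\le M_{\ell-1}+O\big(D_{\ell-1}/R_\ell+2^{\ell/2}/R_\ell^2\big).$$
Since $5/4<\sqrt2<(5/4)^2$, it follows that
$$D_\ell=O(2^{\ell/2}/R_\ell),\qquad M_\ell=O(1).\tag{16}$$

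The same induction applies to each worker's part of $G$, since its subtree differences are also $O(2^{\ell/2})$. The other terms in (14) have bounded Hessians on separate blocks. The weights do not depend on $u$, so the $u$-gradients are bounded.

Near $\mathbf v=0$, only leaf $0$ is active and $\hat\tau=\hat\tau'=0$. This gives the bounds at the origin. Finally, $|G-C_1H(\omega)|=O(T)$, and deleting $\hat\tau,\hat\tau'$ from (14) changes it by $O(T)$. The parts of workers $j\ge3$ are bounded. This proves (a).

### D.3 Proof of (b)

Substitute $u=u^*(\omega)$ and consider a point where the gradient has norm at most $c_0\le1$.

*The reports are accurate.* As a function of $y_\ell$, $G$ is a convex combination of height-$\ell$ subtree functions and terms independent of $y_\ell$. So $\|\nabla_{y_\ell}G\|\le D_\ell$, and likewise for $y'_\ell$. By (14) and (16), a sufficiently large $C_4$ forces
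$$\|\bar y_\ell-\hat\tau(\bar v_\ell)\|<1/16,\qquad\|\bar y'_\ell-\hat\tau'(\bar v_\ell)\|<1/16.$$

If $\phi(\bar v_\ell-e_{t,w})>0$, the second factor of $\pi_{t,w}$ is consequently locally constant. It equals $1$ if the two tags agree and $0$ otherwise. If the first factor vanishes, so does its gradient. As there is no false match, $\pi_{t,w}$ has the same value and gradient as
$$\pi^*_{t,w}=\mathbf 1[w=w_t]\,\phi(\bar v_\ell-e_{t,w}).$$

In particular, $G$ has zero gradient in the report registers. The $v$-gradient of the last sum in (14) is at most a constant times its gradient in the report registers, and is therefore $O(c_0)$. Let $\Psi^*$ be (14) with $\pi^*$ in place of $\pi$ and without that sum. For small $c_0$, we obtain $\|\nabla\Psi^*\|<1/8$.

*The point selects one leaf.* Start at the root. At gate $t$, go left if $\pi^*_{t,w_t}<1/3$ and right if $\pi^*_{t,w_t}>2/3$. In either case $\theta$ is locally constant.

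Suppose the walk reaches a gate of height $\ell$ with $\pi^*_{t,w_t}\in[1/3,2/3]$. Then
$$\nabla_{v_\ell}\Psi^*=\bar v_\ell+b-\Big[C_2+\theta'(\pi^*_{t,w_t})\frac{G_{I'}-G_{I''}}{R_\ell}\Big]\nabla\phi(\bar v_\ell-e_{t,w_t}),$$
where $b$ comes from the leaves and $\|b\|\le1$. Here $\|\bar v_\ell\|\le5/4$. The bracket is at least $C_2$ by (15), whose proof also applies with $\pi^*$. Choose $C_2$ so that $C_2\|\nabla\phi\|\ge4$ wherever $\phi\in[1/3,2/3]$. The gradient then has norm greater than $1$, a contradiction.

So the walk reaches a leaf $t$. Locally, $\Psi^*$ is the sum of $G_t^{w_t}$, the quadratic terms, and the wells of the ancestors of this leaf.

*The leaf is the last one.* Suppose $t<T$. The $\omega$-gradient is $C_1\nabla H(\omega-\gamma_t)$ plus a vector of universally bounded norm. A large $C_1$ therefore forces $\|\omega-\gamma_t\|\le1/4$. By the hypothesis on $u^*$,
$$g_{t,w_t}(u^*(\omega))=e_{t+1,w_{t+1}}=:e.$$

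Gate $t+1$ is an ancestor at which the walk went left. With $\ell=\ell(t+1)$, this implies $\|\bar v_\ell-e\|>1/8$. Moreover,
$$\nabla_{v_\ell}\Psi^*=\bar v_\ell-\nabla^2H(\bar v_\ell)e-C_2\nabla\phi(\bar v_\ell-e).$$
If $\|\bar v_\ell\|>3$, this vector has norm at least $2$. Otherwise it equals $\bar v_\ell-e$ times a scalar that is at least $1$. Both cases contradict $\|\nabla\Psi^*\|<1/8$.

Hence $t=T$, and the walk went right at the root. The codeword nearest to $\bar v_{\ell_0}$ is then $e_{T,w_T}$. ∎

## Appendix E. Proofs of Theorems 2 and 3

### E.1 Scaling

Let $M$ bound the Hessians in Lemma 2, including after the substitution $u=\omega$. Put $\eta=M\epsilon/(Lc_0)$. Let $x_1=(\omega,\mathbf v)$, padded with unused coordinates, and set
$$f_{1,j}=\frac{L\eta^2}{M}\,\Psi_j(\omega/\eta,\mathbf v/\eta,x_k/\eta).\tag{17}$$
Choose an admissible $T=\Theta(\Delta\epsilon^{-2})$ small enough that the gap is at most $\Delta$. Unless stated otherwise, worker 1 holds $f_l=\frac\mu2\|x_l\|^2$ for $l\ge2$.

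Lemma 2(a) gives Assumption 1 for $f_1$. The hypothesis on $m$ ensures that $\dim\mathbf v\le m/2$ and that $\kappa\ge20\log_2X$ in both games below. A gradient of norm at most $\epsilon$ corresponds to norm at most $c_0$ before scaling.

### E.2 The Term $m\Delta\epsilon^{-2}$

Replace $x_k$ by $\omega$ in (17), so that $u^*$ is the identity. Use a code $\{c_p\}$ in dimension $\lfloor m/2\rfloor$, with $\kappa=\Theta(m)$. Let every short step be a reading step of worker 3 with a new label. Put $\gamma_t=c_{p_{i(t)}}$ at those steps and $\gamma_t=0$ elsewhere.

By Lemma 2, an optimization protocol wins the game with probability at least $2/3-1/X$. Lemma 1 gives $\Omega(mT)$ bits.

### E.3 The Term $dS_k$

It remains to treat the case $dS_k\ge m\Delta\epsilon^{-2}$. We construct a smooth response that displays $\Theta(S_k)$ independent long strings along a public path.

**Radii.** Take (4) with $m/(8k)$ in place of $m$ and $\delta=C'\eta$, for a large constant $C'$. Round each radius down to a power of two. The ratios $r_{j+1}/r_j$ are then integers at most $m/(4k)$. Put
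$$r=r_{k-1},\qquad \beta=\frac{\eta}{r_0\cdots r_{k-1}}\le\frac{2^k}{C'}.$$
We have $r_0\ge\eta$ and, by (5), $\Delta/(\epsilon r_0)=\Theta(S_k)$.

The case hypothesis gives $d=\Omega(mr_0/\epsilon)$. Also $\epsilon=O(r_0r_1)=O(mr_0^2)$. Hence
$$r/r_0\le1/r_0=O(d).\tag{18}$$

**A counter.** Write each label $0\le i<I$ in mixed radix as $(i_0,\dots,i_{k-1})$. Digit $j<k-1$ has base $r_{j+1}/r_j$, and the last digit is unrestricted. With $\mathbf e_a$ denoting standard basis vectors, let
$$\Gamma_i=(r_0\mathbf e_{i_0},\dots,r_{k-2}\mathbf e_{i_{k-2}},\ r\,i_{k-1}).$$
These points have dimension at most $m/4+1$. Digit $j$ changes at most $Ir_0/r_j$ times. The polygon through $0,\Gamma_0,\dots,\Gamma_{I-1}$ therefore has length $O(Ir_0+1)$.

Let $n=\min\{N-2,\lfloor r_0/\eta\rfloor\}$. Let $\eta\gamma_t$ follow this polygon, moving at most $\eta$ per short step and staying fixed at other steps. It pauses at each $\Gamma_i$ for $n$ short steps. These are the reading steps with label $i$, one for each of the workers $3,\dots,n+2$.

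This uses $O((Ir_0+1)/\eta)$ short steps. Since $1/\eta=o(T)$ as $\epsilon\to0$, we may take
$$I=\Theta(T\eta/r_0)=\Theta(S_k),\qquad |\mathcal R|=nI=\Theta(\min\{NS_k,T\}).\tag{19}$$

**The response.** Take a code $\{c_p\}\subseteq\{\pm d^{-1/2}\}^d$ with $\kappa=\Theta(d)$. For each label, draw a public uniform diagonal sign matrix $\Sigma_i$ and put $c_p^i=\Sigma_ic_p$.

Let $V_a$ be the matrix whose columns are $c^i_{p_i}$ for the labels with last digit $a$, with missing columns set to zero. It has $r/r_0=O(d)$ columns by (18). Its nonzero entries are independent signs divided by $\sqrt d$.

A $d\times n'$ matrix of independent uniform signs has norm at most $C(\sqrt d+\sqrt{n'}+s)$ with probability at least $1-2e^{-s^2}$ [25, Theorem 4.4.5]. So all $\|V_a\|$ are $O(1)$ except with probability $2Te^{-d}\le1/20$. On this event, the map
$$U(\omega_0,\dots,\omega_{k-2},s)=\sum_a\phi(s-a)\,V_a\big(\nabla H(\omega_0)\otimes\cdots\otimes\nabla H(\omega_{k-2})\big)$$
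is bounded, together with its derivatives up to order $k+1$. Give worker 1 the objective
$$f_k=2\mu\Big[\tfrac12\|x_k\|^2-\beta r^{k+1}\big\langle U(\omega/r),\nabla H(x_k/r)\big\rangle\Big].$$

For $0\le j\le k+1$, the $j$-th derivative of the second term in brackets is $O(\beta r^{k+1-j})$. This is at most $1/2$ when $C'$ is large. So $f_k$ is $\mu$-strongly convex in $x_k$ and satisfies Assumption 1.

Since $\nabla^2H=I$ on the ball of radius $3$, the response is
$$x_k^*(\omega)=\beta r^kU(\omega/r).$$
It is $1$-Lipschitz for large $C'$, and
$$x_k^*(\Gamma_i)=\beta\,r_0\cdots r_{k-1}\,c^i_{p_i}=\eta\,c^i_{p_i}.$$
Thus $u^*(\omega)=x_k^*(\eta\omega)/\eta$ satisfies the hypothesis of Lemma 2(b).

**Conclusion.** Run an optimization protocol on this instance, truncating it at its bit budget if the instance is inadmissible. It wins the game with probability at least $2/3-1/20-1/X>1/2$. Lemma 1 and (19) give
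$$\Omega\big(d\min\{NS_k,\Delta\epsilon^{-2}\}\big)$$
bits. Since $S_k\le\Delta\epsilon^{-2}$, this and Section E.2 prove Theorem 2. ∎

### E.4 Proof of Theorem 3

The upper bound is Theorem 1 with one worker. All its finite differences have inverse-polynomial step sizes, so they tolerate the stated error when $C_0$ is large.

For the lower bound, use the instances above with $N=3$. Every local function is uniformly within $O(\Delta)$ of a public function. All parties simulate the query algorithm with shared randomness, so all of them know the next query point.

Each worker sends the rounded difference between its value and the public value, and the master broadcasts the sum. This answers the query to the required accuracy with $O(\log(d\Delta/\epsilon))$ bits. The bit lower bounds of Sections E.2 and E.3 therefore give
$$\Omega\!\left(\frac{m\Delta\epsilon^{-2}+dS_k}{\log(d\Delta/\epsilon)}\right)$$
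evaluations. ∎
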